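\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xb}{\overline{\mathcal{X}}}
\newcommand{\Xs}{\mathcal{X}_*}
\newcommand{\mm}{\mathrm{m}}
\newcommand{\nH}{\nabla_{\!H}}
\newcommand{\Ls}{\mathcal{L}^{0}}
\newcommand{\diver}{\operatorname{div}_{\mathrm m}}

\title[Reflected Schr\"odinger bridges with characteristic points]{Reflected Schr\"odinger Bridge Problem over Sub-Riemannian Domains with Characteristic Points}
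\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the reflected sub-Riemannian Schr\"odinger problem on a smooth bounded connected domain whose boundary may have characteristic points. Under H\"ormander's condition, the horizontally reflected diffusion started outside the characteristic set is strongly well posed and never reaches that set. For initial laws that do not charge it, the optimal control is a horizontal logarithmic gradient whenever the value is finite. We give conditions for finiteness in terms of the bracket length $s$ needed to obtain a transversal direction at every boundary point. For $s\le2$ the value is finite if and only if the target has finite entropy. For $s=3$ it is finite when both densities are in $L\log^2L$, and for $s=4$ when both are in $L^p$ with $p>3$; neither exponent can be lowered. For each $s\ge5$ a moment condition together with finite entropy of the target suffices, but there is a domain with two smooth positive densities that no control of finite energy connects. Thus Adu's theorem for continuous positive densities, proved for $s=1$, holds on all domains of type $s$ exactly when $s\le4$.
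\end{abstract}
\maketitle

\section{Introduction}
Steering a population of underactuated agents at least cost, while keeping each of them inside a given workspace, leads to a Schr\"odinger bridge problem (SBP) for a degenerate reflected diffusion. We consider this problem in the form given by Adu~\cite{Adu}. Let $\X=\{\xi>0\}\subset\R^d$ be bounded and connected, where $\xi\in C^\infty(\R^d)$ and $\nabla\xi\ne0$ on $\partial\X=\{\xi=0\}$. Let $n=\nabla\xi/|\nabla\xi|$. The admissible directions are smooth vector fields $g_1,\dots,g_m$, the columns of a matrix $g$. We write
\[
\nH f:=g^\top\nabla f=(g_if)_i,\qquad \nH^2f:=(g_ig_jf)_{i,j}.
\]
Densities are taken with respect to a probability measure $\mm=\omega\,dx$ on $\Xb$ with $\omega$ smooth and positive, for instance the normalized Popp measure of an equiregular structure. The characteristic set and its complement are
\[
\Sigma:=\{x\in\partial\X:\nH\xi(x)=0\},\qquad \Xs:=\Xb\setminus\Sigma .
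\]
The reflection field of~\cite{Adu} is
\begin{equation}\label{eq:r}
r:=\frac{gg^\top n}{|g^\top n|}=\frac{g\,\nH\xi}{|\nH\xi|}\quad\text{on }\partial\X\setminus\Sigma .
\end{equation}
We set $r=0$ on $\Sigma$; this choice will play no role. For $\epsilon>0$ and $b_\epsilon:=\frac\epsilon2\sum_i\nabla_{g_i}g_i$, the reference dynamics is
\begin{equation}\label{eq:ref}
dX_t=b_\epsilon(X_t)\,dt+\sqrt\epsilon\,g(X_t)\,dW_t+r(X_t)\,d\eta_t,\qquad X_t\in\Xb ,
\end{equation}
where $\eta$ is continuous, nondecreasing, starts at $0$ and grows only when $X_t\in\partial\X$. Its interior generator is $\mathcal L_\epsilon=\frac\epsilon2\sum_ig_i^2$. Given $\mu_0,\mu_f\in\mathcal P(\Xb)$, let $\mathrm R$ be the law on $\Omega=C([0,1];\Xb)$ of~\eqref{eq:ref} with $X_0\sim\mu_0$. The SBP and its control form are
\begin{align*}
\mathbf{P1}:&\quad\inf\bigl\{\KL(\mathrm P\|\mathrm R):\ \mathrm P\in\mathcal P(\Omega),\ X_0\sim\mu_0\text{ and }X_1\sim\mu_f\text{ under }\mathrm P\bigr\},\\
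\mathbf{P2}:&\quad\inf_u\ \E\int_0^1\frac{|u_t|^2}{2\epsilon}\,dt .
\end{align*}
The second infimum is over weak solutions of
\begin{equation}\label{eq:ctl}
dX_t=\bigl(b_\epsilon(X_t)+g(X_t)u_t\bigr)dt+\sqrt\epsilon\,g(X_t)\,dW_t+r(X_t)\,d\eta_t,\qquad X_0\sim\mu_0,\quad X_1\sim\mu_f,
\end{equation}
with $u$ progressively measurable and of finite energy. We call such controls admissible. They include the feedback controls of~\cite{Adu}.

Both problems are solved in~\cite[Theorem~2.8]{Adu} when $\Sigma=\emptyset$ and the marginals have continuous positive densities $\rho_0,\rho_f$. Characteristic boundaries are left open there. The condition $\Sigma=\emptyset$ is restrictive. For a contact structure in dimension three it produces a line field on $\partial\X$, so it excludes every ball. It also excludes a unicycle moving in a disc~\cite[Example~4.2]{Adu}. Two difficulties appear when it is dropped. First, $r\cdot n$ tends to zero at $\Sigma$, and $r$ has in general no limit there. Second, near $\Sigma$ a smooth domain can be a cusp for the sub-Riemannian distance, and then the transition density need not be bounded below.

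We show that the first difficulty is harmless: the process never reaches $\Sigma$ (Proposition~\ref{prop:wp}). If $\mu_0(\Sigma)=0$, the optimal control has the form found in~\cite{Adu} whenever the value is finite (Theorem~\ref{thm:control}). The effect of the second difficulty depends on the \emph{type} of the boundary,
\[
s:=\min\{k:\text{ at each point of $\partial\X$ some bracket of the $g_i$ of length at most $k$ is transversal}\}.
\]
The type is at most the step of the structure, and $s=1$ means $\Sigma=\emptyset$. Our main result, Theorem~\ref{thm:main}, bounds the value by the entropy of $\mu_f$ and the moments of an explicit weight that is bounded away from $\Sigma$. It gives the middle column below (Corollary~\ref{cor:classes}). The last column shows that these conditions are sharp over the class of domains of a given type (Theorem~\ref{thm:sharp}).
\begin{center}
\renewcommand{\arraystretch}{1.2}
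\begin{tabular}{c|l|l}
type & finite value on every domain if & infinite value on some domain, with $\rho_0=1$\\ \hline
$s\le2$ & $\mu_0(\Sigma)=0$, $\rho_f\in L\log L$ & for every $\rho_f\notin L\log L$\\
$s=3$ & $\rho_0,\rho_f\in L\log^2L$ & for some $\rho_f\in\bigcap_{a<2}L\log^aL$\\
$s=4$ & $\rho_0,\rho_f\in L^p$, $p>3$ & for some $\rho_f\in L^3$\\
$s\ge5$ & $\mu_0(\Sigma)=0$ and \eqref{eq:cond} holds & for some smooth positive $\rho_f$
\end{tabular}
\end{center}

Reflected bridges with elliptic noise were studied in~\cite{CH,Deng}, and sub-Riemannian bridges without boundary in~\cite{AEG}. The kernel regularity used in~\cite{Adu} is due to Cattiaux~\cite{Cattiaux}. Street~\cite{Street} recently proved Gaussian upper bounds for general subelliptic boundary problems, away from characteristic points. In Carnot groups of step two, smooth domains are non-tangentially accessible~\cite{MM}, so two-sided bounds for the Neumann kernel follow from~\cite{GSC}; in that setting the case $s=2$ of Proposition~\ref{prop:lower} is known. In higher step smooth domains can have cusps (see~\cite{Jerison,MM}), and that route is closed. Our examples are cusps of this known kind. We also use several classical methods: the construction of reflected processes from Dirichlet forms~\cite{BH,Fuk,FOT}, Nash's estimate of the logarithm of a solution~\cite{Nash}, Harnack chains, and the relation between entropy and energy~\cite{Follmer,Leonard}. To our knowledge, the treatment of the SBP with characteristic points, the kernel bounds for $s\ge3$ and the thresholds above are new.

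\section{Well-posedness and optimal control}\label{sec:wp}
The following assumptions are in force throughout.

\begin{assumption}\label{ass:fields}
The fields $g_i$ belong to $C^\infty(\Xb;\R^d)$, and $\operatorname{Lie}(g_1,\dots,g_m)(x)=\R^d$ for all $x\in\Xb$.
\end{assumption}

\begin{assumption}\label{ass:mu}
$\mu_0(\Sigma)=0$. This holds in particular when $\mu_0$ has a density.
\end{assumption}

Constants $c,C>0$ may depend on $\xi,g,\mm,\epsilon$, but not on the marginals. We place a neighborhood of $\Xb$ in a torus and extend $g_i$ and $\omega$. We then add fields vanishing near $\Xb$ so that H\"ormander's condition holds on the whole torus.

Let $g_I$ range over the brackets of length at most $s$. Near $\partial\X$ the field
\begin{equation}\label{eq:Y}
Y:=\frac{\sum_I(g_I\xi)\,g_I}{\sum_I(g_I\xi)^2}
\end{equation}
is smooth and satisfies $Y\xi=1$. For small $a_*>0$, the map $(z,a)\mapsto e^{aY}z$ identifies $\partial\X\times[0,a_*]$ with the collar $\{0\le\xi\le a_*\}$. In these coordinates $\xi=a$ and $Y=\partial_a$. Moreover $\mm$ is comparable to $d\sigma(z)\,da$, where $\sigma$ is surface measure.

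\begin{lemma}\label{lem:cap}
The set $\Sigma$ has zero $H^1(\R^d)$-capacity.
\end{lemma}
\begin{proof}
Let $f_i:=g_i\xi|_{\partial\X}$ and $z_0\in\Sigma$. The fields $g_i-f_i(z)Y$ are tangent to $\partial\X$, and so are their brackets. If all $f_i$ vanished to infinite order at $z_0$, these fields would have the same Taylor series at $z_0$ as the $g_i$. This contradicts Assumption~\ref{ass:fields}. Consider, in a chart of $\partial\X$, a nonzero derivative of lowest order of some $f_i$ at $z_0$. Its order is at least one, so $z_0$ is a regular zero of some $\partial^\alpha f_i$. Hence $\Sigma$ is covered by countably many smooth submanifolds of codimension two in $\R^d$. Each of them has zero capacity.
\end{proof}

We compare~\eqref{eq:ref} with a reversible process. Put $\beta_i:=\frac\epsilon2\diver g_i$ and $\Ls:=\mathcal L_\epsilon+\beta\cdot\nH$. The \emph{reversible equation} is~\eqref{eq:ref} with $b_\epsilon$ replaced by $b_\epsilon+g\beta$. Let $(\mathcal E,\mathcal F)$ be the closure in $L^2(\Xb,\mm)$ of
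\[
\mathcal E(f,v):=\frac\epsilon2\int\nH f\cdot\nH v\,d\mm,\qquad f,v\in C^\infty(\Xb).
\]
This is a regular, strongly local, conservative Dirichlet form.

\begin{proposition}\label{prop:wp}
For every $x\in\Xs$, both~\eqref{eq:ref} and the reversible equation have a pathwise unique strong solution started at $x$. Almost surely it never visits $\Sigma$ and spends zero Lebesgue time on $\partial\X$. The solutions are strong Markov, and the semigroup of the reversible equation is that of $(\mathcal E,\mathcal F)$.
\end{proposition}
\begin{proof}
\emph{Local solutions.} Near a point of $\partial\X\setminus\Sigma$, formula~\eqref{eq:r} defines a smooth transversal field. Choose coordinates in which $\X=\{x_d>0\}$ and $r=\partial_d$. Each equation becomes a normally reflected equation in a half-space with smooth coefficients, and so has a unique strong solution until it leaves the chart~\cite{Tanaka}. Patching charts gives a pathwise unique strong Markov solution up to
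\[
\zeta:=\lim_{k\to\infty}\inf\{t:\operatorname{dist}(X_t,\Sigma)\le1/k\}.
\]
We must show that $\zeta=\infty$. Since $\beta$ is bounded, Girsanov's theorem reduces this to the reversible equation.

\emph{Almost every starting point.} Let $\nu:=\frac\epsilon2|g^\top n|\,\omega\,\sigma$. For smooth $f$ and $v$, Green's formula reads
\begin{equation}\label{eq:green}
\mathcal E(f,v)=-\int v\,\Ls f\,d\mm-\int v\,(r\cdot\nabla f)\,d\nu .
\end{equation}
Taking $f=\xi$ gives $\int v|\nH\xi|\,d\nu\le C(\mathcal E(v,v)+\|v\|_2^2)^{1/2}$. Thus $|\nH\xi|\nu$ charges no set of zero $\mathcal E$-capacity, and neither does the equivalent finite measure $\nu$. By bounded approximation, \eqref{eq:green} extends to quasi-continuous versions of all bounded $v\in\mathcal F$.

Consider the diffusion associated with $\mathcal E$, and let $\eta$ be its additive functional with Revuz measure $\nu$. We use Fukushima's decomposition~\cite[Sections~5.2 and~5.4]{FOT}; see also~\cite{Fuk}. It states that, under~\eqref{eq:green} and for quasi-every starting point,
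\[
f(X_t)-f(X_0)-\int_0^t\Ls f(X)\,dt'-\int_0^t(r\cdot\nabla f)(X)\,d\eta
\]
is a continuous martingale with bracket $\epsilon\int_0^t|\nH f|^2(X)\,dt'$. Applying this to linear $f$ shows that the diffusion is a weak solution of the reversible equation, on an extension of its probability space. Since $\mathcal E(f,f)\le C\int|\nabla f|^2dx$, Lemma~\ref{lem:cap} shows that $\Sigma$ has zero $\mathcal E$-capacity. It is therefore not hit from quasi-every point. By local uniqueness there is an $\mm$-null Borel set $N$ such that, for $x\notin N$, the two processes have the same law and $\zeta=\infty$ almost surely.

\emph{Every starting point.} Fix $x\in\Xs$. The occupation formula for $\xi(X)$ gives
\[
\int_0^\zeta\mathbf 1_{\{\xi(X_t)=0\}}|\nH\xi(X_t)|^2\,dt=0,
\]
so no time is spent on $\partial\X$ before $\zeta$. On $(0,\infty)\times\X$, the measure $\PP_x(X_t\in dy,\,t<\zeta)\,dt$ solves the forward equation in distributions. It has a smooth density by H\"ormander's theorem~\cite{Hormander}. Hence $\PP_x(X_t\in N,\,t<\zeta)=0$ for almost every $t$. For these $t$ the Markov property gives $\PP_x(\zeta<\infty)=\PP_x(\zeta\le t)$, which tends to $0$ with $t$.
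\end{proof}

Let $\mathrm S\in\mathcal P(\Omega)$ be the law of the reversible process with initial law $\mu_0$. By Girsanov's theorem $\mathrm R$ and $\mathrm S$ are equivalent, with $\E_{\mathrm S}[d\mathrm S/d\mathrm R]\le C$ and $\E_{\mathrm R}[d\mathrm R/d\mathrm S]\le C$. The entropy inequality $\E_{\mathrm P}F\le\KL(\mathrm P\|\mathrm S)+\log\E_{\mathrm S}e^F$, and its counterpart for $\mathrm R$, then give
\begin{equation}\label{eq:compare}
\KL(\mathrm P\|\mathrm R)\le2\KL(\mathrm P\|\mathrm S)+C,\qquad\KL(\mathrm P\|\mathrm S)\le2\KL(\mathrm P\|\mathrm R)+C
\end{equation}
for all $\mathrm P\in\mathcal P(\Omega)$.

\begin{proposition}\label{prop:kernel}
For $x\in\Xs$ and $t>0$, the solution of~\eqref{eq:ref} has law $p_t(x,y)\,\mm(dy)$ at time $t$, where $(t,y)\mapsto p_t(x,y)$ is smooth and positive on $(0,\infty)\times\X$. For bounded Borel $f$, the function $F(t,x)=\E_xf(X_t)$ is smooth on $(0,\infty)\times\X$ and solves $\partial_tF=\mathcal L_\epsilon F$. The same holds for the reversible equation, with $\Ls$ in place of $\mathcal L_\epsilon$ and a density denoted by $k_t(x,y)$.
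\end{proposition}
\begin{proof}
By the preceding proof, the law of the reversible process is absolutely continuous for almost every $t$. Since $\mm$ is invariant, this holds for all $t>0$. By equivalence it holds for~\eqref{eq:ref} as well. H\"ormander's theorem gives smoothness in $(t,y)$. By Bony's maximum principle~\cite{Bony}, a zero of $p_t(x,\cdot)$ propagates along the flows of the fields $\pm g_i$. By Chow's theorem it would propagate to all of the connected set $\X$, which is impossible for a probability density.

Let $\bar P_\tau$ be the semigroup of the extended operator on the torus; it has a smooth kernel. The two diffusions agree until they leave $\X$. Extending $F$ by zero, we obtain $F(t+\tau,\cdot)=\bar P_\tau F(t,\cdot)+o(\tau)$, uniformly in $t$ and locally uniformly in $\X$. By Scheff\'e's lemma $F$ is continuous in $t$, so this formula shows that $F$ is jointly continuous. Testing it against $C_c^\infty(\X)$ gives $\partial_tF=\mathcal L_\epsilon F$ in distributions, and $F$ is smooth by hypoellipticity. The same arguments apply to $\Ls$.
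\end{proof}

We can now describe the solution whenever the value is finite.

\begin{theorem}\label{thm:control}
Problems~1 and~2 have the same value in $[0,\infty]$. Suppose that it is finite. Then $\mu_f=\rho_f\mm$ for some density $\rho_f$, and Problem~1 has the unique minimizer $d\mathrm P^\star=\phi_0(X_0)\phi_f(X_1)\,d\mathrm R$. Here $\phi_0>0$ and $\phi_f\ge0$ are finite Borel functions with
\begin{equation}\label{eq:system}
\phi_0(x)\int p_1(x,y)\phi_f(y)\,\mm(dy)=1\quad\mu_0\text{-a.e.},\qquad
\phi_f(y)\int\phi_0(x)p_1(x,y)\,\mu_0(dx)=\rho_f(y)\quad\mm\text{-a.e.}
\end{equation}
The function $\varphi(t,x):=\int p_{1-t}(x,y)\phi_f(y)\,\mm(dy)$ is smooth and positive on $(0,1)\times\X$. The feedback
\begin{equation}\label{eq:feedback}
u^\star(t,x)=\epsilon\,g(x)^\top\nabla\log\varphi(t,x),
\end{equation}
extended by zero to $\partial\X$, is optimal for Problem~2, with a state process of law $\mathrm P^\star$.
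\end{theorem}
\begin{proof}
\emph{Entropy is at most energy.} We use the localization argument of~\cite{Leonard} and~\cite[Lemma~3.2]{AEG}. Let $u$ be admissible under a probability $\PP$, and put $\tau_j:=\inf\{t:\int_0^t|u|^2\ge j\}\wedge1$. Let $\mathbb Q_j$ be the Girsanov measure under which $W^j:=W+\epsilon^{-1/2}\int_0^{\cdot\wedge\tau_j}u\,dt$ is a Brownian motion. Let $X^j$ solve~\eqref{eq:ref} with initial value $X_0$ and noise $W^j$. It has law $\mathrm R$ under $\mathbb Q_j$ and avoids $\Sigma$, so local uniqueness gives $X^j=X$ on $[0,\tau_j]$. Moreover,
\[
\KL(\operatorname{Law}_\PP X^j\|\mathrm R)\le\KL(\PP\|\mathbb Q_j)=\frac1{2\epsilon}\E\int_0^{\tau_j}|u|^2dt .
\]
Since $\PP(\tau_j=1)\to1$, lower semicontinuity yields
\begin{equation}\label{eq:entropy-energy}
\KL(\operatorname{Law}_\PP X\|\mathrm R)\le\frac1{2\epsilon}\E\int_0^1|u|^2dt .
\end{equation}

\emph{The factors.} Assume that Problem~1 has finite value. Then $\mu_f\ll\mm$ by Proposition~\ref{prop:kernel}. We use the following theorem~\cite{Csiszar,RT}, in the form of~\cite[Theorem~2.1]{Nutz}. If a probability $\pi_0$ is equivalent to $\mu_0\otimes\mu_f$ and some coupling of $\mu_0,\mu_f$ has finite entropy relative to $\pi_0$, then there is a unique coupling of least entropy, and its density is a product of two positive finite functions of one variable each. Take for $\pi_0$ the endpoint law $\mu_0(dx)p_1(x,y)\mm(dy)$ of $\mathrm R$, conditioned on $\rho_f(y)>0$. Put $\phi_f=0$ where $\rho_f=0$. The chain rule for entropy identifies the unique minimizer $\mathrm P^\star$, and~\eqref{eq:system} expresses its marginals.

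\emph{Regularity.} The function $\hat\varphi(t,y):=\int\phi_0(x)p_t(x,y)\,\mu_0(dx)$ is positive and lower semicontinuous on $(0,1)\times\X$, hence locally bounded below. Since $\int\varphi\hat\varphi\,d\mm=1$ for each $t$, the function $\varphi$ is locally integrable. Replacing $\phi_f$ by $\phi_f\wedge j$ gives smooth solutions of $(\partial_t+\mathcal L_\epsilon)\varphi_j=0$ that increase to $\varphi$. For solutions of a hypoelliptic equation, convergence in $L^1_{\rm loc}$ implies convergence in $C^\infty_{\rm loc}$, by the closed graph theorem. So $\varphi$ is a smooth solution. It is positive because $p$ is.

\emph{The control.} Realize $\mathrm R$ by the strong solution, in the filtration $(\mathcal G_t)$ of $(X_0,W)$, under a probability $\PP$. The martingale $M_t:=\E[\phi_0(X_0)\phi_f(X_1)\mid\mathcal G_t]$ has $M_0=1$ and is a stochastic integral with respect to $W$. For each $t\in(0,1)$ it equals $\phi_0(X_0)\varphi(t,X_t)$ almost surely. Apply It\^o's formula from each rational time at which $X\in\X$ until the next visit to $\partial\X$. These intervals cover almost all of $[0,1]$, so
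\[
dM_t=\epsilon^{-1/2}M_t\,u^\star(t,X_t)\cdot dW_t .
\]
Under $\PP^\star:=M_1\PP$ we have $\inf_tM_t>0$, and hence $\int_0^1|u^\star|^2dt<\infty$, almost surely. By Girsanov's theorem, $W^\star:=W-\epsilon^{-1/2}\int_0^\cdot u^\star dt$ is a $\PP^\star$-Brownian motion. Thus $X$ solves~\eqref{eq:ctl} with control $u^\star$ and has law $\mathrm P^\star$. Defining $\tau_j$ from $u^\star$ and using Jensen's inequality,
\[
\frac1{2\epsilon}\E^\star\!\int_0^{\tau_j}|u^\star|^2dt=\E[M_{\tau_j}\log M_{\tau_j}]\le\E[M_1\log M_1]=\KL(\mathrm P^\star\|\mathrm R).
\]
Letting $j\to\infty$ and comparing with~\eqref{eq:entropy-energy} completes the proof.
\end{proof}

\section{Existence of solution}\label{sec:existence}
It remains to decide when the value is finite. On $\Xs$ define
\begin{equation}\label{eq:Phi}
\vartheta:=|\nH^2\xi|+|\nH\xi|^{1/2}+\xi^{1/3},\qquad h:=\xi+\frac{|\nH\xi|^2}{\vartheta},\qquad
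\Phi:=\begin{cases}1,&s\le2,\\ 1+\log^2h,&s=3,\\ \vartheta^{s-2}h^{3-s},&s\ge4,\end{cases}
\end{equation}
where $|\nH^2\xi|$ is the Hilbert--Schmidt norm. The function $\vartheta$ is bounded and $h\le2\vartheta^3$, so $\Phi\ge c$. The weight $\Phi$ is continuous on $\Xs$. For $s\ge4$ it is at most $C(\xi+|\nH\xi|^2)^{3-s}$. We shall prove that $-\log k_1(x,y)\le C\Phi(x)+C\Phi(y)$.

Let $B(x,\varrho)$ be the Carnot--Carath\'eodory ball on the torus, with no state constraint. We need four classical facts, valid for $x\in\Xb$ and all $\varrho$ below a fixed small constant.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item\label{F1} We have $\mm(B(x,2\varrho))\le C\mm(B(x,\varrho))$, and $\mm(B(x,\varrho))\ge c\varrho^Q$ for some $Q$, where $\mm$ is extended to the torus. Since $Y$ is a combination of brackets of length at most $s$, we have $e^{aY}x\in B(x,\varrho)$ for $x$ in the collar and $|a|\le c\varrho^s$~\cite{NSW}.
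\item\label{F2} For $B=B(x,\varrho)$ and $f_B$ the mean of $f$ on $B$, we have $\int_B|f-f_B|^2d\mm\le C\varrho^2\int_B|\nH f|^2d\mm$~\cite{Jerison}.
\item\label{F3} For some $p_0>2$, we have $\|f\|_{p_0}\le C(\|\nH f\|_2+\|f\|_2)$ for all Lipschitz $f$ vanishing outside $\X$~\cite{Hormander}.
\item\label{F4} Let $v\ge0$ solve $\partial_tv=\Ls v$ on $(0,\infty)\times\X$, and let $B(x,2\varrho)\subset\X$. Then $v(t,y)\le Cv(t+2\varrho^2,y')$ for $y,y'\in B(x,\varrho)$ and $t\ge2\varrho^2$~\cite{SC}.
\end{enumerate}
Suppose that a horizontal curve of length at most $\ell$ joins $y$ to $y'$, and that the balls of radius $2\varrho$ centered on it lie in $\X$. Applying~\ref{F4} $N=1+\lceil2\ell^2/T+T/\varrho^2\rceil$ times with radius $\sqrt{T/(2N)}$ gives
\begin{equation}\label{eq:chain}
v(t,y)\le v(t+T,y')\exp\bigl(C(1+\ell^2/T+T/\varrho^2)\bigr),\qquad 0<T\le t.
\end{equation}
Integration along horizontal curves also gives
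\begin{equation}\label{eq:taylor}
|\xi(y)-\xi(x)|\le\varrho|\nH\xi(x)|+\varrho^2|\nH^2\xi(x)|+C\varrho^3,\qquad y\in B(x,\varrho).
\end{equation}

Until the end of Proposition~\ref{prop:lower}, $X$ denotes the reversible process. The first lemma moves it from $x$ to height comparable with $h(x)$.

\begin{lemma}\label{lem:layer}
There is $\lambda\in(0,1/4]$ such that, for every $x\in\Xs$, the process started at $x$ hits
\[
\Gamma(x):=\bigl\{y\in\X:\ \lambda h(x)\le\xi(y)\le h(x),\ \ |\nH\xi(y)|^2\le2\vartheta(x)h(x),\ \ |\nH^2\xi(y)|\le2\vartheta(x)\bigr\}
\]
by time $1/6$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Freeze $\vartheta=\vartheta(x)$ and $h=h(x)$, and put $\varrho:=\sqrt{h/\vartheta}\le\sqrt2\,\vartheta$. If $\xi(x)\ge\lambda h$ then $x\in\Gamma(x)$, so assume $\xi(x)<\lambda h$. Let $\psi:=\xi+|\nH\xi|^2/\vartheta$, so that $\psi(x)=h$. Let $\tau$ be the first time at which one of
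\[
\xi(X_t)\ge\lambda h,\qquad|\psi(X_t)-h|\ge h/2,\qquad|\nH^2\xi(X_t)|\ge2\vartheta
\]
holds. Along the path up to time $\tau$, with constants independent of $x$ and $\lambda$,
\[
\tfrac12\vartheta\varrho\le|\nH\xi|\le\sqrt2\,\vartheta\varrho\le2\vartheta^2,\qquad|\nH\psi|\le C\vartheta\varrho,\qquad|\Ls\xi|+|\Ls\psi|\le C\vartheta .
\]
For the last bound we used $\bigl|\Ls|\nH\xi|^2\bigr|\le C(|\nH^2\xi|^2+|\nH\xi|)$. Recall also that $r\cdot\nabla\xi=|\nH\xi|$ and $|r\cdot\nabla f|\le|\nH f|$.

For small $\lambda$ we have $\Ls\xi^2=2\xi\Ls\xi+\epsilon|\nH\xi|^2\ge\epsilon\vartheta h/8$ up to time $\tau$. It\^o's formula for $\xi^2$ has no boundary term, and so gives $\E\tau\le C\lambda^2\varrho^2$. The formula for $\xi$ gives $\frac12\vartheta\varrho\,\E\eta_\tau\le\lambda h+C\vartheta\,\E\tau$, whence $\E\eta_\tau\le C\lambda\varrho$. The formulas for $\psi$ and $\nH^2\xi$ now yield
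\begin{align*}
\E|\psi(X_\tau)-h|&\le C\vartheta\,\E\tau+C\vartheta\varrho\bigl((\E\tau)^{1/2}+\E\eta_\tau\bigr)\le C\lambda h,\\
\E|\nH^2\xi(X_\tau)-\nH^2\xi(x)|&\le C\bigl(\E\tau+(\E\tau)^{1/2}+\E\eta_\tau\bigr)\le C\lambda\vartheta .
\end{align*}
Note that $|\nH^2\xi(x)|\le\vartheta$ and that $\varrho$ is bounded. By Markov's inequality, with probability at least $1-C\lambda$ we have $\tau\le1/6$ and only the first stopping condition holds at time $\tau$. In that case $X_\tau\in\Gamma(x)$.
\end{proof}

For $s\ge4$ an interior Harnack chain will finish the estimate. For $s\le3$ such chains lose too much, and we use the following inequality, in which $f$ need not vanish on the boundary.

\begin{lemma}\label{lem:hardy}
Let $\gamma=1/2$ if $s\le2$, and $\gamma=0$ if $s=3$. For every sufficiently small $\delta_0>0$ there is $C$ such that, with $K:=\{\xi\ge\delta_0\}$,
\begin{equation}\label{eq:hardy}
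\int f^2\xi^{-\gamma}\,d\mm\le C\int|\nH f|^2d\mm+C\int_Kf^2d\mm,\qquad f\in\mathcal F .
\end{equation}
\end{lemma}
\begin{proof}
It suffices to treat $f\in C^\infty(\Xb)$. If $s=1$, read $s=2$ below; \ref{F1} remains true.

\emph{Reduction to the region $|\nH\xi|^2\le C\xi$.} Put $h_1:=\xi+|\nH\xi|^2$ and $V:=\xi^{1-\gamma}h_1^{-1}g\nH\xi$. Since $|\nH h_1|\le C|\nH\xi|$ and $|\nH\xi|^2=h_1-\xi$, we have
\[
\diver V\ge\xi^{-\gamma}\Bigl(1-\gamma-C\frac{\xi}{h_1}\Bigr),\qquad|V\cdot\nabla f|\le\xi^{1/2-\gamma}|\nH f|\le C\xi^{-\gamma/2}|\nH f| .
\]
Integrate $\diver(f^2V)$ over $\{\xi>\delta\}$ and let $\delta\to0$. The boundary flux is $O(\delta^{1-\gamma})$, so Young's inequality gives
\[
\int f^2\xi^{-\gamma}d\mm\le C\int f^2\xi^{-\gamma}\frac\xi{h_1}\,d\mm+C\int|\nH f|^2d\mm .
\]
For a large fixed $\Lambda$, the contribution of $\{h_1>\Lambda\xi\}$ is absorbed into the left side. It remains to bound the integral of $f^2\xi^{-\gamma}$ over $\{h_1\le\Lambda\xi\}\setminus K$. Points $(z,a)$ of this set satisfy $|\nH\xi(z)|^2\le\Lambda'a$ for a constant $\Lambda'$. So the set is covered by
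\[
D_j:=A_j\times[\delta_j,2\delta_j],\qquad A_j:=\{z\in\partial\X:|\nH\xi(z)|^2\le2\Lambda'\delta_j\},\qquad\delta_j:=2^{-j}\delta_0,\quad j\ge0,
\]
where we take $\delta_0\le a_*/8$. Put
\[
N_j^2:=\int_{D_j}f^2\,d\sigma\,da,\qquad e_j^2:=\int_{\{\delta_j/2<\xi<8\delta_j\}}|\nH f|^2d\mm .
\]

\emph{Comparison of consecutive scales.} Fix $j\ge1$, and write $\delta=\delta_j$ and $\Delta=A_j\times[\delta,4\delta]$. On $\Delta$ we have $|\nH\xi|\le C\sqrt\delta$. By~\eqref{eq:taylor} there is a fixed $\kappa>0$ such that $B(x,2\varrho)\subset\{\delta/2<\xi<8\delta\}$ for $x\in\Delta$ and $\varrho=\kappa\sqrt\delta$. By~\ref{F1} there is an integer $L\le C\delta^{1-s/2}$ such that translation by $\delta/L$ in the variable $a$ moves each $x\in\Delta$ within $B(x,\varrho)$.

Cover $\Delta$ by the balls of radius $\varrho$ centered at a maximal $\varrho$-separated subset. The doubled balls have bounded overlap. The translation preserves $d\sigma\,da$ and maps the part of $\Delta$ in each ball into the doubled ball. Subtracting the mean of $f$ on the doubled ball and using~\ref{F2}, we get
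\[
\int_\Delta|f(z,a+\delta/L)-f(z,a)|^2d\sigma\,da\le C\delta e_j^2 .
\]
Summing at most $2L$ such differences gives, for $i=1,2$,
\[
\|f(z,a+i\delta)-f(z,a)\|_{L^2(D_j,\,d\sigma da)}\le CL\sqrt\delta\,e_j\le C\delta^{(3-s)/2}e_j .
\]
The translates of $D_j$ by $\delta$ and by $2\delta$ are essentially disjoint subsets of $D_{j-1}$. Hence
\[
\sqrt2\,N_j\le N_{j-1}+C\delta_j^{(3-s)/2}e_j .
\]
Since $\gamma\le3-s$, the numbers $\tilde N_j:=\delta_j^{-\gamma/2}N_j$ satisfy $\tilde N_j\le2^{(\gamma-1)/2}\tilde N_{j-1}+Ce_j$. Since $\gamma<1$, it follows that $\sum_j\tilde N_j^2\le C\tilde N_0^2+C\sum_je_j^2$. Finally $D_0\subset K$, and the sets defining the $e_j$ have bounded overlap. This proves~\eqref{eq:hardy}.
\end{proof}

\begin{proposition}\label{prop:lower}
For all $x\in\Xs$ and $y\in\X$,
\begin{equation}\label{eq:lower}
k_1(x,y)\ge\exp\bigl(-C\Phi(x)-C\Phi(y)\bigr).
\end{equation}
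If $s\le2$, then also $k_1(x,y)\le C$.
\end{proposition}
\begin{proof}
Fix $K=\{\xi\ge\delta_0\}$ with $\delta_0\le a_*/8$ small, and put $v(t,x):=\PP_x(X_t\in K)$. By Proposition~\ref{prop:kernel}, $v$ is a smooth positive solution of $\partial_tv=\Ls v$ on $(0,\infty)\times\X$. By symmetry of $\Ls$, so is $(t,y)\mapsto k_t(x,y)$. For $z\in K$ we have $\sup_Kk_{1/6}(z,\cdot)\ge v(1/6,z)\ge c$. Any two points of $K$ are joined by a horizontal curve of bounded length in a fixed compact subset of $\X$. So~\eqref{eq:chain} gives $k_{1/3}\ge c$ on $K\times K$. The Markov property and reversibility then give
\[
k_1(x,y)\ge c\,v(1/3,x)\,v(1/3,y).
\]
It is therefore enough to prove $v(1/3,x)\ge e^{-C\Phi(x)}$ on $\Xs$. By Lemma~\ref{lem:layer} and the strong Markov property, this in turn follows from
\begin{equation}\label{eq:goal}
-\log v(t,x')\le C\Phi(x)\qquad\text{for }x'\in\Gamma(x),\ t\in[1/6,1/3].
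\end{equation}

\emph{Case $s\le2$.} Here we argue directly. For smooth $f$, write $|f|=|\xi f|^{1/5}|\xi^{-1/4}f|^{4/5}$. Apply~\ref{F3} to $\xi f$ and~\eqref{eq:hardy} to $f$. H\"older's inequality gives
\[
\|f\|_p^2\le C\bigl(\mathcal E(f,f)+\|f\|_2^2\bigr),\qquad\frac1p=\frac1{5p_0}+\frac25<\frac12 .
\]
Such a Sobolev inequality implies that the semigroup maps $L^1$ boundedly into $L^\infty$ at each positive time~\cite[Section~2.4]{Davies}. Applying it to $k_{t/2}(x,\cdot)$ gives $k_t\le C_t$ on $\Xs\times\X$. Hence $v(1/3,x)\ge1-C_{1/3}\,\mm(\X\setminus K)\ge1/2$ if $\delta_0$ is small enough.

\emph{Case $s=3$.} We use an $L^q$ form of Nash's argument. Let $c_0>0$ be the minimum of $v$ on $[1/24,1/3]\times K$. For $\alpha>0$ and $q\ge2$ put
\[
U:=\log^+\frac{c_0}{v+\alpha},\qquad I(t):=\int U(t,\cdot)^q\,d\mm .
\]
The map $t\mapsto v(t,\cdot)$ is $C^1$ from $(0,\infty)$ to $\mathcal F$. Also $U^q$ is a $C^1$ function of $v$ with Lipschitz derivative. Therefore
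\[
I'=-\frac{\epsilon q}2\int\bigl((q-1)U^{q-2}+U^{q-1}\bigr)|\nH U|^2d\mm\le-\frac{2\epsilon q}{(q+1)^2}\int\bigl|\nH U^{(q+1)/2}\bigr|^2d\mm .
\]
For $t\in[1/24,1/3]$ the function $U$ vanishes on $K$. So~\eqref{eq:hardy} and Jensen's inequality give $I'\le-(c/q)I^{1+1/q}$, with $c$ independent of $q$ and $\alpha$. Thus $(I^{-1/q})'\ge c/q^2$ as long as $I>0$. Letting $\alpha\to0$, we obtain
\[
\bigl\|\log^+(c_0/v(t,\cdot))\bigr\|_q\le Cq^2,\qquad t\in[1/12,1/3],\quad q\ge2 .
\]
Now let $x'\in\Gamma(x)$ and $\varrho=\kappa\sqrt{h(x)}$. For a small fixed $\kappa$ we have $2\varrho^2\le1/12$, and $B(x',2\varrho)\subset\X$ by~\eqref{eq:taylor}. By~\ref{F4} and~\ref{F1}, for $t\in[1/6,1/3]$,
\[
-\log v(t,x')\le C+\inf_{B(x',\varrho)}\log^+\frac{c_0}{v(t-2\varrho^2,\cdot)}\le C+C\varrho^{-Q/q}q^2 .
\]
The choice $q=2+\log(1/\varrho)$ gives~\eqref{eq:goal}.

\emph{Case $s\ge4$.} If $x'\in K$, then~\eqref{eq:goal} holds by compactness. Otherwise write $x'=(z,a_0)$ in the collar, and freeze $\vartheta=\vartheta(x)$. Put $a_j:=2^ja_0$, and let $J$ be the first index with $a_J\ge\delta_0$. For $a_0\le a\le a_J$, the definition of $\Gamma(x)$ gives
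\[
|\nH\xi(z,a)|\le C\sqrt{\vartheta a}+Ca,\qquad|\nH^2\xi(z,a)|\le2\vartheta+Ca .
\]
Put $\varrho_j:=\min\{\sqrt{a_j/\vartheta},\,a_j^{1/3}\}$. By~\eqref{eq:taylor} there is a fixed $\kappa>0$ such that $B((z,a),3\kappa\varrho_j)\subset\X$ for $a\in[a_j,a_{j+1}]$ and $j<J$.

Note that $\varrho_j^s\le Ca_j$. By~\ref{F1} we can cut $\{z\}\times[a_j,a_{j+1}]$ into at most $Ca_j\varrho_j^{-s}$ pieces whose endpoints are joined by horizontal curves of length less than $\kappa\varrho_j$. This gives a horizontal curve from $(z,a_{j+1})$ to $(z,a_j)$ of length $\ell_j\le Ca_j\varrho_j^{1-s}$, to which~\eqref{eq:chain} applies with radius $\kappa\varrho_j$. Set
\[
T_j:=c_12^{-j/6}\frac{a_j}{\varrho_j^2},\qquad\Theta_j:=a_j\varrho_j^{4-2s}=\max\bigl\{\vartheta^{s-2}a_j^{3-s},\,a_j^{(7-2s)/3}\bigr\}.
\]
The ratio $a_j/\varrho_j^2=\max\{\vartheta,a_j^{1/3}\}$ is bounded, so $\sum_{j<J}T_j\le1/24$ for a small fixed $c_1$. Since $s\ge4$,
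\[
1+\frac{\ell_j^2}{T_j}+\frac{T_j}{\varrho_j^2}\le C2^{j/6}\Theta_j\qquad\text{and}\qquad\Theta_j\le2^{-j/3}\Theta_0 .
\]
Moreover $\lambda h(x)\le a_0\le2\vartheta^3$ gives $\Theta_0\le C\Phi(x)$. Finally, $v\ge c$ on $[1/8,1/3]\times K$. Applying~\eqref{eq:chain} for $j=J-1,\dots,0$ gives~\eqref{eq:goal}.
\end{proof}

We come to the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:fields} and~\ref{ass:mu} hold, and let $\Phi$ be given by~\eqref{eq:Phi}. If
\begin{equation}\label{eq:cond}
\KL(\mu_f\|\mm)<\infty\qquad\text{and}\qquad\int\Phi\,d(\mu_0+\mu_f)<\infty,
\end{equation}
then the common value of Problems~1 and~2 is at most
\[
2\KL(\mu_f\|\mm)+C\int\Phi\,d(\mu_0+\mu_f).
\]
In particular the bridge exists and is unique, the system~\eqref{eq:system} has a solution, and~\eqref{eq:feedback} is an optimal control.

Conversely, if $s\le2$ or $\KL(\mu_0\|\mm)<\infty$, then a finite value implies $\KL(\mu_f\|\mm)<\infty$. Thus for $s\le2$ the value is finite if and only if $\KL(\mu_f\|\mm)<\infty$.
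\end{theorem}
\begin{proof}
As in~\cite[Theorem~2.3]{AEG}, we test with the product coupling. Let
\[
d\mathrm P:=\frac{\rho_f(X_1)}{k_1(X_0,X_1)}\,d\mathrm S .
\]
Its endpoint law is $\mu_0\otimes\mu_f$. By~\eqref{eq:lower},
\[
\KL(\mathrm P\|\mathrm S)\le\KL(\mu_f\|\mm)+C\int\Phi\,d(\mu_0+\mu_f).
\]
The first assertions follow from~\eqref{eq:compare}, the bound $\Phi\ge c$ and Theorem~\ref{thm:control}.

For the converse, let $\mathrm P$ have the prescribed marginals and $\KL(\mathrm P\|\mathrm R)<\infty$. Then $\KL(\mathrm P\|\mathrm S)<\infty$ by~\eqref{eq:compare}. If $s\le2$, the law of $X_1$ under $\mathrm S$ is at most $C\mm$, so $\KL(\mu_f\|\mm)\le\KL(\mathrm P\|\mathrm S)+\log C$. For any $s$, let $\mathrm S^{\mm}$ be the stationary law of the reversible process. Then
\[
\KL(\mu_f\|\mm)\le\KL(\mathrm P\|\mathrm S^\mm)=\KL(\mu_0\|\mm)+\KL(\mathrm P\|\mathrm S).\qedhere
\]
\end{proof}

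We write $\rho\in L\log^aL$ when $\int\rho\log^a(2+\rho)\,d\mm<\infty$.

\begin{corollary}\label{cor:classes}
Let $\mu_0=\rho_0\mm$ and $\mu_f=\rho_f\mm$. Condition~\eqref{eq:cond} holds if $s=3$ and $\rho_0,\rho_f\in L\log^2L$. It also holds if $s=4$ and $\rho_0,\rho_f\in L^p(\mm)$ for some $p>3$. In particular, if $s\le4$, the conclusions of Theorem~\ref{thm:control} hold for all bounded densities.
\end{corollary}
\begin{proof}
Let $s=3$. Then $\Phi\le C(1+\log^2\xi)$. Splitting according to whether $\rho\le\xi^{-1/2}$ gives
\[
\rho\,\Phi\le C\xi^{-1/2}(1+\log^2\xi)+C\rho\log^2(2+\rho),
\]
which is integrable for $\rho\in L\log^2L$.

Let $s=4$. By H\"older's inequality it suffices to show that $\Phi\in L^q(\mm)$ for $1\le q<3/2$. Here
\[
\Phi=\frac{\vartheta^3}{\vartheta\xi+|\nH\xi|^2}.
\]
One of the three terms of $\vartheta$ is at least $\vartheta/3$. If it is $\xi^{1/3}$, then $\Phi\le\vartheta^2/\xi\le C\xi^{-1/3}$. If it is $|\nH\xi|^{1/2}$, then $\Phi\le C/\vartheta\le C\xi^{-1/3}$. If it is $|\nH^2\xi|$, we bound the denominator below by $(\vartheta\xi)^{2/3}|\nH\xi|^{2/3}$. With $\alpha:=2q/3<1$, and since $7q/3\ge2$, we get
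\[
\Phi^q\le C\xi^{-1/2}+C\xi^{-\alpha}\lim_{\kappa\downarrow0}\frac{|\nH^2\xi|^2}{(|\nH\xi|^2+\kappa)^{\alpha/2}} .
\]
Outside the collar $\Phi$ is bounded. By monotone convergence it is enough to bound the integral of the last fraction over the level surfaces $\{\xi=a\}$, uniformly in $a\le a_*$ and $\kappa$.

Put $f_j:=g_j\xi$ and $Z_i:=g_i-f_iY$. The $Z_i$ are tangent to these closed surfaces, and $|\nH^2\xi|^2\le2\sum_{i,j}|Z_if_j|^2+C|\nH\xi|^2$. The function $\chi_\kappa(b):=\int_0^b(t^2+\kappa)^{-\alpha/2}dt$ is bounded on bounded sets, uniformly in $\kappa$. Integration by parts gives
\[
\int_{\{\xi=a\}}\frac{|Z_if_j|^2}{(f_j^2+\kappa)^{\alpha/2}}\,d\sigma=\int_{\{\xi=a\}}\chi_\kappa(f_j)\,Z_i^*Z_if_j\,d\sigma\le C,
\]
where $Z_i^*$ is the formal adjoint on the surface. Since $|f_j|\le|\nH\xi|$, the required bound follows.
\end{proof}

\section{Examples}\label{sec:examples}
Let $\overline{\mathcal B}$ be the closed unit disc with coordinates $(x_1,x_2)$, and let $\mathbb T^k=(S^1)^k$. The manifold $\R^2\times\mathbb T^k$ is diffeomorphic to an open subset of $\R^{k+2}$, and Problems~1 and~2 are invariant under diffeomorphisms. So our results apply to $\overline{\mathcal B}\times\mathbb T^k$ with $\xi=1-x_1^2-x_2^2$.

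\begin{example}
On $\overline{\mathcal B}\times S^1$ take the unicycle fields $g_1=\cos\theta\,\partial_{x_1}+\sin\theta\,\partial_{x_2}$ and $g_2=\partial_\theta$. The set $\Sigma$ consists of the two circles of boundary states whose heading is tangent to the wall. This is the configuration excluded in~\cite[Example~4.2]{Adu}. The fields $g_1,g_2,[g_1,g_2]$ span at every point, so $s=2$. By Theorem~\ref{thm:main}, any initial law with $\mu_0(\Sigma)=0$ can be steered with finite energy to precisely the targets of finite entropy, and~\eqref{eq:feedback} does so optimally. The same holds on every smooth bounded connected domain in a Heisenberg group.
\end{example}

\begin{example}\label{ex:cusp}
Fix $s\ge3$. On $\Xb=\overline{\mathcal B}\times\mathbb T^{s-1}$ take
\[
g_1=\partial_{x_1},\qquad g_2=\sum_{j=1}^{s-1}x_1^{j-1}\partial_{\theta_j}+x_1^{s-1}\partial_{x_2}.
\]
The fields $g_1$ and $\operatorname{ad}_{g_1}^kg_2$, $0\le k\le s-1$, form a frame with constant determinant and constant structure coefficients. So the structure is equiregular of rank two and step $s$, and its normalized Popp measure $\mm$ is the uniform measure. We have $b_\epsilon=0$, $g_1\xi=-2x_1$ and $g_2\xi=-2x_1^{s-1}x_2$. Hence $\Sigma=\{x_1=0,\ x_2=\pm1\}$, and the boundary has type $s$.

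Put $w:=1-x_2^2$, so that $x_1^2\le w$ on $\Xb$. Since $g_1g_1\xi=-2$, we have $\vartheta\asymp1$ and $h\asymp w$. Thus $\Phi\asymp1+\log^2w$ for $s=3$, and $\Phi\asymp w^{3-s}$ for $s\ge4$. Under $\mm$, the variable $w$ has a density asymptotic to $c\,w^{1/2}$ as $w\to0$.
\end{example}

On these domains condition~\eqref{eq:cond} cannot be weakened.

\begin{theorem}\label{thm:sharp}
In Example~\ref{ex:cusp}, let $\KL(\mu_0\|\mm)<\infty$ and $\int\Phi\,d\mu_0<\infty$. Then the value of Problems~1 and~2 is finite if and only if $\KL(\mu_f\|\mm)<\infty$ and $\int\Phi\,d\mu_f<\infty$.

Moreover, for $\rho_0=1$ there is no admissible control in the following cases, where $c$ is a normalizing constant:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $s=3$ and $\rho_f=c\,w^{-3/2}\log^{-3}(e/w)$, which lies in $L\log^aL$ for all $a<2$;
\item $s=4$ and $\rho_f=c\,w^{-1/2}\log^{-1}(e/w)$, which lies in $L^3(\mm)$;
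\item $s\ge5$ and $\rho_f=1+\alpha(x_2^2-\frac14)$, for any $\alpha\in(0,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $F:=\int_0^{x_2}t(1-t^2)^{-(s-1)/2}dt$. Explicitly, $F=\frac12\log(1/w)$ for $s=3$, and $F=(w^{(3-s)/2}-1)/(s-3)$ for $s\ge4$. So $F$ is smooth on $\Xs$, $F\ge0$ and $1+F^2\asymp\Phi$. From $x_1^2\le w$ and $s\ge3$ we get
\[
|\nH F|\le1,\qquad|\mathcal L_\epsilon F|\le\frac{\epsilon s}2\,w^{(s-3)/2}\le\frac{\epsilon s}2,\qquad
r\cdot\nabla F=-\frac{2x_1^{2s-2}x_2^2}{w^{(s-1)/2}|\nH\xi|}\le0 .
\]
Let $u$ be admissible. By~\eqref{eq:entropy-energy} its state process avoids $\Sigma$. It\^o's formula gives
\[
F(X_1)-F(X_0)\le\frac{\epsilon s}2+\int_0^1|u_t|\,dt+\sqrt\epsilon\int_0^1\nH F(X_t)\cdot dW_t ,
\]
and therefore
\begin{equation}\label{eq:necessary}
\E\bigl(F(X_1)-F(X_0)\bigr)_+^2<\infty .
\end{equation}
Consequently $\int\Phi\,d\mu_0<\infty$ forces $\int\Phi\,d\mu_f<\infty$. Together with Theorem~\ref{thm:main}, this proves the equivalence.

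In cases (i) and (ii) we have $\int\Phi\,d\mm<\infty$, while $\int\Phi\rho_f\,d\mm$ diverges like $\int_0\frac{dw}{w\log(e/w)}$. The stated memberships follow from the convergence at $0$ of $\int_0\frac{dw}{w\log^{3-a}(e/w)}$ and $\int_0\frac{dw}{w\log^3(e/w)}$, respectively.

In case (iii), $\rho_f$ is a probability density because $\int x_2^2\,d\mm=1/4$. As $\delta\to0$,
\[
\mu_0(w<\delta)\sim c_2\delta^{3/2},\qquad\mu_f(w<\delta)\sim\bigl(1+\tfrac{3\alpha}4\bigr)c_2\delta^{3/2}
\]
for some $c_2>0$. Choose $\Lambda>1$ with $\Lambda^{3/2}<1+3\alpha/4$. For small $\delta$, any coupling of the marginals gives probability at least $c\,\delta^{3/2}$ to the event $\{w(X_1)<\delta,\ w(X_0)\ge\Lambda\delta\}$, where now $c$ depends on $\alpha$. On this event $F(X_1)-F(X_0)\ge c\,\delta^{(3-s)/2}$. The expectation in~\eqref{eq:necessary} is thus at least $c\,\delta^{9/2-s}$ for all small $\delta$. For $s\ge5$ this is unbounded, a contradiction.
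\end{proof}

The data in (iii) satisfy every hypothesis of~\cite[Theorem~2.8]{Adu} except $\Sigma=\emptyset$. Also $\rho_f\to\rho_0$ in $C^\infty(\Xb)$ as $\alpha\to0$. So for $s\ge5$ neither smoothness nor closeness of the densities ensures a finite value.

\section{Conclusion}
The horizontal reflection of~\cite{Adu} defines a reference process on every smooth bounded connected domain, from every point outside the characteristic set, and needs no additional boundary rule. When the value is finite, the bridge and its feedback keep their usual form. Characteristic points restrict which marginals can be joined with finite energy. All bounded densities can be joined when the boundary has type at most four, and for each higher type this fails on some domain. We have not treated initial laws that charge $\Sigma$. Nor have we studied the regularity of the Schr\"odinger factors up to $\Sigma$, which the Eulerian duality in~\cite[Theorem~3.1]{Adu} would require in its present form.

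\end{document}
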